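\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PR}{\mathrm{Pr}}

\title{Spectral convergence of empirical integral operators by conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dias's theorems on the uniform spectral convergence of empirical Laplacians with discontinuous kernels, including the rate $\sqrt{\ln n/n}$. After conjugation by an explicit operator $I+Z_n$ with $Z_n^2=0$, the empirical Laplacian is close to its limit in operator norm. The Neumann series then replaces the theory of compact and collectively compact approximation.
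\end{abstract}

\section{Introduction}

Spectral methods in data analysis start from a sample $X_1,\dots,X_n$ of a probability measure $\mu$ and a kernel $k$, and use the eigenvectors of a Laplacian built from the weights $k(X_i,X_j)$. Such a method is consistent when these eigenvectors approach the eigenfunctions of an operator built from $k$ and $\mu$.

Koltchinskii and Gin\'e \cite{KG} proved convergence of the eigenvalues of kernel matrices. Von Luxburg, Belkin and Bousquet \cite{LBB} obtained uniform convergence of Laplacian eigenfunctions for continuous kernels bounded away from zero. For regular kernels one can also work in a reproducing kernel Hilbert space \cite{RBD,ZXS}, and eigenvalue bounds on rough spaces are given in \cite{Divol}. Dias \cite{D1} replaced both hypotheses of \cite{LBB} by integrated ones, which allow kernels such as the indicator function of a ball. His theorems are the subject of this note.

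The difficulty is that the empirical operators $\hat T_n$ do not converge to their limit $T$ in norm. In \cite{LBB,D1} it is overcome by proving uniform laws of large numbers and collective compactness, and then applying approximation theorems of Chatelin \cite{Ch} and Atkinson \cite{At}. The revised version \cite{D2}, which keeps one of the two Laplacians of \cite{D1}, relies on a variant of Atkinson's theorem whose hypotheses are $\|(\hat T_n-T)\hat T_n\|\to0$ and $\|(\hat T_n-T)T\|\to0$.

We remove the difficulty by a change of coordinates. Take a finite partition of the space, and let $Q$ and $Q_n$ average a function over each cell with respect to $\mu$ and to the empirical measure. These are projections with the same range, so $(Q_n-Q)^2=0$ and $W_n=I+Q_n-Q$ is invertible. If the partition is adapted to $k$, then $W_n\hat T_nW_n^{-1}$ \emph{is} close to $T$ in norm (Proposition \ref{prop:main}). For a given accuracy this requires only finitely many sample means to be near their expectations. Almost sure spectral convergence follows for both Laplacians at once, without a uniform law of large numbers, an equicontinuity argument, an estimate on products of operators, or either approximation theorem. The rate needs one further union bound.

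The ingredients are classical. Approximation by step kernels is standard for graph limits \cite{Lo}, and finite rank approximation is already the method of \cite{KG}. Similarities between projections, and Lemma \ref{lem:pert}, belong to elementary perturbation theory \cite{Kato}. In Section \ref{sec:rates} we use the usual bracketing argument \cite[Section 2.4]{VW}, which also appears in \cite{D1}, the residual estimate for eigenvectors as in \cite{Os}, and a factorization through the sample as in \cite{RBD}. What we add is the conjugation, for which we know of no earlier use in this problem.

\section{Definitions and statement of results}

Let $\X$ be a compact metric space with a Borel probability measure $\mu$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and put $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$. We write $\nu(f)=\int f\,d\nu$. All operators act on the Banach space $B(\X)$ of bounded complex Borel functions with the supremum norm, and $M_g$ is multiplication by $g$. For a symmetric Borel kernel $k$ set
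\[
P_\mu f(x)=\mu(k(x,\cdot)f),\qquad P_{n,\mu}f(x)=\mu_n(k(x,\cdot)f),\qquad d_\mu=P_\mu1,\qquad d_{n,\mu}=P_{n,\mu}1 .
\]
We assume that $0\le k\le M$ and $d_\mu\ge a$, where $0<a\le1\le M$. We also assume that for each $x\in\X$ and $\delta>0$ there is a measurable function $k_\delta(x;\cdot)$ with
\begin{equation}\tag{C}\label{C}
\sup_{x'\in B_\delta(x)}|k(x,\cdot)-k(x',\cdot)|\le k_\delta(x;\cdot),\qquad \mu(k_\delta(x;\cdot))\le\omega(\delta),
\end{equation}
where $\omega(\delta)\to0$ as $\delta\to0$. By truncation we may take $k_\delta\le M$.

For an operator $P$ such that $p=P1$ is real with positive infimum, define
\[
T[P]=\tfrac12\bigl(M_{1/p}P+PM_{1/p}\bigr),\qquad U'[P]=I-T[P],\qquad U[P]=M_{T[P]1}-T[P].
\]
The choice $P=P_\mu$ gives the operators $T_\mu,U'_\mu,U_\mu$ of \cite{D1}, and $P=P_{n,\mu}$ gives $\hat T_{n,\mu},U'_{n,\mu},U_{n,\mu}$. We put $m_\mu=T_\mu1$. If $V\subset\mathbb C$ is open and $\sigma(S)\cap V$ is compact, the spectral projection $\PR_{S,V}$ is $\frac1{2\pi i}\oint(z-S)^{-1}dz$, taken along a contour enclosing exactly this part of $\sigma(S)$.

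\begin{thm}\label{thm:1}
Let $S=U'_\mu$ and $S_n=U'_{n,\mu}$. Let $\lambda\ne1$ be an eigenvalue of $S$, and $V$ an open neighborhood of $\lambda$ with $\overline V\cap\sigma(S)=\{\lambda\}$. Write $\PR=\PR_{S,V}$ and $\PR_n=\PR_{S_n,V}$. Almost surely, for all large $n$, we have $d_{n,\mu}\ge a/2$ and $\sigma(S_n)\cap\partial V=\emptyset$, so that $S_n$ and $\PR_n$ are defined. Moreover:
\begin{enumerate}
\item Almost surely $S_n\to S$ compactly: for every bounded sequence $(f_n)$ in $B(\X)$, the sequence $(S_n-S)f_n$ has a convergent subsequence.
\item Almost surely, $\PR_n$ has the same finite nonzero rank as $\PR$ for large $n$, so that $\sigma(S_n)\cap V$ is a nonempty finite set of eigenvalues, and these eigenvalues converge to $\lambda$.
\item For every $f\in B(\X)$, almost surely $S_nf\to Sf$ and $\PR_nf\to\PR f$ uniformly.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:2}
The same holds for $S=U_\mu$ and $S_n=U_{n,\mu}$, with the hypothesis $\lambda\ne1$ replaced by $\lambda\notin m_\mu(\X)$.
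\end{thm}

Let $L_\delta$ be the least number of balls of radius $\delta$ that cover $\X$. We say that a statement holds with probability at least $p$ if it holds on an event of probability at least $p$.

\begin{thm}\label{thm:3}
In the setting of Theorem \ref{thm:1} or \ref{thm:2}, let $u$ be real with $Su=\lambda u$ and $\|u\|=1$. Suppose that there are $C_L,C_\omega,m,m'>0$ such that, for all small $\delta$,
\begin{equation}\label{eq:poly}
L_\delta\le C_L\delta^{-m},\qquad\omega(\delta)\le C_\omega\delta^{m'}.
\end{equation}
Then there are $C,c>0$ such that for all $n\ge2$ and $s\ge1$, with probability at least $1-n^{-s}-Ce^{-cn}$, the projection $\PR_n$ is defined and
\begin{equation}\label{eq:rate}
\|u-\PR_nu\|\le C\sqrt{\frac{s\ln n}{n}}.
\end{equation}
In the setting of Theorem \ref{thm:1}, the term $Ce^{-cn}$ can be replaced by $3L_{\delta_a}e^{-na^2/(128M^2)}$, for any $\delta_a$ with $\omega(\delta_a)\le a/8$. For this last assertion, $C$ is allowed to depend on $s$ in the degenerate case where $\X$ is finite and $1\in\overline V$.
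\end{thm}

Taking $s=2$ and applying the Borel--Cantelli lemma gives the almost sure rate of \cite[Theorem 2]{D2}. Summing over $n$ gives the form used in \cite[Theorem 3]{D1}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:1}, let $u$ be as above and assume \eqref{eq:poly} for $0<\delta\le\delta_a:=(a/(16C_\omega))^{1/m'}$. Put $C_a=C_L(16C_\omega/a)^{m/m'}$ and $C_e=(a/2)^2/(32M^2+\frac43Ma)$. For any $\tilde C>0$ and $\alpha\ge1$ there is $\overline C$ such that, for every $N\ge2$,
\[
\|u-\PR_nu\|\le4\overline C\alpha\sqrt{\frac{\ln n}{n}}\qquad\text{for all }n\ge N
\]
with probability at least
\begin{equation}\label{eq:prob}
1-\frac{16\tilde C}{\alpha^{2m/m'}}\cdot\frac1{\alpha N^{\alpha}}-4\frac{C_a}{C_e}e^{-(N-1)C_e}.
\end{equation}
Outside the degenerate case, $\overline C$ does not depend on $\alpha$.
\end{corollary}

\begin{remark}
Our statements differ from the wording of \cite{D1} at three points where that wording cannot be taken literally. The first two issues are also avoided in \cite{D2}.

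(a) The boundary of $V$ must miss $\sigma(S)$. Let $\mu$ be uniform on two points, with $k=2$ on the diagonal and $k=1$ off it. Then $U_\mu=U'_\mu$ has spectrum $\{0,2/3\}$. The $2\times2$ matrices $S_n$ converge to $S$, but a direct computation shows that $2/3\notin\sigma(S_n)$ for odd $n$. So item 2 fails for $\lambda=0$ and $V=\mathbb C\setminus\{2/3\}$.

(b) The null set in item 3 must depend on $f$. If $k=1$, $\lambda=0$ and $\mu$ has no atoms, then $\PR_nf=\mu_n(f)$ and $\PR f=\mu(f)$. For the indicator function of $\{X_1,X_2,\dots\}$ these equal $1$ and $0$.

(c) In \cite{D1} the last term of \eqref{eq:prob} is printed with a plus sign, which makes the bound exceed $1$ for large $\alpha$. Also, in place of $\alpha N^\alpha$ it has $\beta(N-1)^{\alpha/\tilde\gamma-m/(2m')}$, where $\beta=\alpha/\tilde\gamma-m/m'-1$ and $\tilde\gamma\ge1$ is explicit. This gives a meaningful error term only if $\beta>0$. In that case it is at most $\alpha N^\alpha$, so \eqref{eq:prob} is the stronger bound.
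\end{remark}

\section{Functional analysis preliminaries}

We need two deterministic facts. The first is the continuity of spectral projections in operator norm.

\begin{lemma}\label{lem:pert}
Let $S$ be a bounded operator and $V$ an open set which contains the disc $\{|z-\lambda|\le r\}$, $r>0$, and satisfies $\overline V\cap\sigma(S)=\{\lambda\}$. Put $V_r=\{z\in\overline V:|z-\lambda|\ge r\}$. Then $K=\sup_{z\in V_r}\|(z-S)^{-1}\|$ is finite. If $\|S'-S\|\le\epsilon\le1/(2K)$, then $\sigma(S')\cap V_r=\emptyset$ and
\[
\sup_{z\in V_r}\|(z-S')^{-1}\|\le2K,\qquad\|\PR_{S',V}-\PR_{S,V}\|\le2rK^2\epsilon .
\]
If also $2rK^2\epsilon<1$, the two projections have the same rank.
\end{lemma}

\begin{proof}
The resolvent of $S$ is continuous on the closed set $V_r$ and vanishes at infinity, so $K<\infty$. For $z\in V_r$ the Neumann series inverts $z-S'$, with the bound $2K$. Hence
\[
(z-S')^{-1}-(z-S)^{-1}=(z-S')^{-1}(S'-S)(z-S)^{-1}
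\]
has norm at most $2K^2\epsilon$, and we integrate over $|z-\lambda|=r$. Finally, if two projections are at distance less than $1$, each is injective on the range of the other.
\end{proof}

The second fact is that normalization is Lipschitz. From now on $\Phi$ stands for any of $T,U',U$, and $\Lambda=12M/a^2$. We call $P$ \emph{admissible} if $\|P\|\le M$ and $P1\ge a/2$.

\begin{lemma}\label{lem:lip}
Let $P,P'$ be admissible, $p=P1$ and $\|f\|\le1$. Then
\[
\|(\Phi[P']-\Phi[P])f\|\le\Lambda\max\Bigl\{\|(P'-P)g\|:\ g=1,\ f,\ \tfrac a{2p},\ \tfrac{af}{2p}\Bigr\}\le\Lambda\|P'-P\| .
\]
\end{lemma}

\begin{proof}
Call the maximum $\eta$. The four functions $g$ have norm at most $1$, which gives the second inequality. Put $p'=P'1$ and $w=1/p'-1/p$, so that $\|w\|\le4\eta/a^2$. The function
\[
2(T[P']-T[P])f=\frac{(P'-P)f}{p'}+(P'-P)\frac fp+w\,Pf+P'(wf)
\]
has norm at most $4\eta/a+8M\eta/a^2\le\Lambda\eta$. This settles $T$ and $U'$, with constant $\Lambda/2$. For $U$, add the same estimate with $1$ in place of $f$.
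\end{proof}

\section{Relation between empirical and continuous operators}

This section contains the main step. We use Hoeffding's inequality \cite{Ho} in the following form: if $g$ is real and measurable, $|g|\le M$ and $t>0$, then
\begin{equation}\label{eq:hoeff}
\mathbb P\bigl(\mu_n(g)-\mu(g)>t\bigr)\le e^{-nt^2/(2M^2)}.
\end{equation}

\begin{prop}\label{prop:main}
For every $\epsilon>0$ there are a finite dimensional space $F\subset B(\X)$, random operators $Z_n:B(\X)\to F$, constants $C,c>0$ and events $G_n$ with $\mathbb P(G_n)\ge1-Ce^{-cn}$ such that:
\begin{enumerate}
\item $Z_n^2=0$ and $\|Z_n\|\le2$. Thus $W_n=I+Z_n$ has inverse $I-Z_n$, and $\|W_n^{\pm1}\|\le3$.
\item For every $f\in B(\X)$, almost surely $Z_nf\to0$.
\item On $G_n$ the operator $P_{n,\mu}$ is admissible and $\|W_n\Phi[P_{n,\mu}]W_n^{-1}-\Phi[P_\mu]\|\le\epsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The partition.} Let $\eta=\min\{a/12,\epsilon/(38\Lambda)\}$ and choose $\delta$ with $\omega(\delta)\le\eta$. Cover $\X$ by balls $B_\delta(x_1),\dots,B_\delta(x_L)$, and let $\pi(x)$ be the first center whose ball contains $x$. The kernel $\bar k(x,y)=\eta\lfloor k(\pi(x),y)/\eta\rfloor$ satisfies
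\begin{equation}\label{eq:step}
0\le\bar k\le M,\qquad|k(x,y)-\bar k(x,y)|\le k_\delta(\pi(x);y)+\eta .
\end{equation}
The maps $\pi$ and $\lfloor k(x_i,\cdot)/\eta\rfloor$ take finitely many values. So there is a finite Borel partition $\mathcal A$ of $\X$ such that $\bar k$ is constant on every product of two cells. Let $F$ be the space of functions constant on each cell, and put $\bar Pf(x)=\mu(\bar k(x,\cdot)f)$.

\emph{The conjugation.} Fix a point $y_A$ in each cell $A$. On $A$, let $Qf$ equal $\mu(1_Af)/\mu(A)$, or $f(y_A)$ if $\mu(A)=0$. Define $Q_n$ in the same way from $\mu_n$. Both are projections onto $F$ of norm one, and both commute with multiplication by elements of $F$. The operator $Z_n=Q_n-Q$ maps into $F$ and vanishes on $F$, which proves item 1. Item 2 is the strong law of large numbers for the functions $1_Af$ and $1_A$, together with the fact that cells of measure zero almost surely contain no sample point.

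Since $\bar P=\bar PQ$ and $\bar P$ maps into $F$, we have $W_n^{-1}\bar PW_n=\bar PQ_n$. By \eqref{eq:step} and \eqref{C},
\begin{equation}\label{eq:pop}
\|P_\mu-\bar P\|\le2\eta,
\end{equation}
so $\bar PQ_n1=\bar P1\ge a-2\eta$, and $\bar P$ and $\bar PQ_n$ are admissible. Now $W_n$ fixes the elements of $F$ and commutes with multiplication by them. As $1$, $1/(\bar P1)$ and $T[\bar P]1$ belong to $F$, the definition of $\Phi$ gives the exact identity
\begin{equation}\label{eq:exact}
\Phi[\bar PQ_n]=W_n^{-1}\Phi[\bar P]W_n .
\end{equation}

\emph{The error.} Let $G_n$ be the event that
\[
\mu_n(k_\delta(x_i;\cdot))\le2\eta\quad(1\le i\le L),\qquad|\mu_n(A)-\mu(A)|\le\frac{\eta}{M|\mathcal A|}\quad(A\in\mathcal A).
\]
These are finitely many conditions, so \eqref{eq:hoeff} gives $\mathbb P(G_n)\ge1-Ce^{-cn}$. Suppose that $G_n$ occurs and $\|f\|\le1$. By \eqref{eq:step}, $P_{n,\mu}f(x)$ is within $3\eta$ of
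\[
\mu_n(\bar k(x,\cdot)f)=\mu_n(\bar k(x,\cdot)Q_nf).
\]
The last integrand lies in $F$ and is bounded by $M$, so replacing $\mu_n$ by $\mu$ changes its integral by at most $\eta$. Therefore $\|P_{n,\mu}-\bar PQ_n\|\le4\eta$. In particular $d_{n,\mu}\ge a-6\eta\ge a/2$. By \eqref{eq:exact}, \eqref{eq:pop} and Lemma \ref{lem:lip},
\[
\|W_n\Phi[P_{n,\mu}]W_n^{-1}-\Phi[P_\mu]\|\le9\|\Phi[P_{n,\mu}]-\Phi[\bar PQ_n]\|+\|\Phi[\bar P]-\Phi[P_\mu]\|\le38\Lambda\eta\le\epsilon .\qedhere
\]
\end{proof}

By \eqref{eq:pop}, $P_\mu$ is a norm limit of finite rank operators. Hence $P_\mu$ and $T_\mu$ are compact.

\section{Convergence of operators}

We now apply Lemma \ref{lem:pert} to the conjugated operators and then undo the conjugation. For a fixed bounded operator $R$, Proposition \ref{prop:main} shows that
\begin{equation}\label{eq:undo}
W_n^{-1}RW_n-R=RZ_n-Z_nR-Z_nRZ_n
\end{equation}
has norm at most $10\|R\|$, takes values in the finite dimensional space $F+RF$, and tends to zero almost surely at each given $f$.

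\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Apply Proposition \ref{prop:main} for each $\epsilon\in\{1,\frac12,\frac13,\dots\}$. By the Borel--Cantelli lemma, almost surely, for each such $\epsilon$ and all large $n$ we have $d_{n,\mu}\ge a/2$ and
\begin{equation}\label{eq:close}
\|W_nS_nW_n^{-1}-S\|\le\epsilon,\qquad\text{hence}\qquad\|S_n-W_n^{-1}SW_n\|\le9\epsilon .
\end{equation}

\emph{Item 1.} By \eqref{eq:undo} with $R=S$, all but finitely many terms $(S_n-S)f_n$ lie within $9\epsilon\sup_n\|f_n\|$ of a bounded subset of $F+SF$. As $\epsilon$ is arbitrarily small, the sequence is totally bounded.

\emph{Item 2.} Fix a small $r>0$, take $K$ from Lemma \ref{lem:pert}, and let $\epsilon<\min\{1/(2K),1/(2rK^2)\}$. The operator $S'=W_nS_nW_n^{-1}$ has the same spectrum as $S_n$, and its spectral projections are the conjugates of those of $S_n$. So for large $n$ the set $\sigma(S_n)\cap\overline V$ lies in $\{|z-\lambda|<r\}$, the projections $\PR_n$ and $\PR$ have equal rank, and
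\begin{equation}\label{eq:proj}
\|\PR_n-W_n^{-1}\PR\,W_n\|\le18rK^2\epsilon .
\end{equation}
Since $r$ is arbitrarily small, it remains to see that $\PR$, which is nonzero, has finite rank. Write $S=M_b-T_\mu$, where $b=1$ or $b=m_\mu=\frac12(1+P_\mu(1/d_\mu))$. By \eqref{C} the function $b$ is continuous, so $b(\X)$ is compact and $(z-M_b)^{-1}$ is holomorphic near $\lambda\notin b(\X)$. Integrating
\[
(z-S)^{-1}=(z-M_b)^{-1}-(z-M_b)^{-1}T_\mu(z-S)^{-1}
\]
over a small circle around $\lambda$ shows that the projection $\PR$ is compact, hence of finite rank.

\emph{Item 3.} Keep $r$ fixed. By \eqref{eq:close}, \eqref{eq:proj}, and \eqref{eq:undo} with $R=S$ and $R=\PR$, almost surely
\[
\limsup_n\|S_nf-Sf\|\le9\epsilon\|f\|,\qquad\limsup_n\|\PR_nf-\PR f\|\le18rK^2\epsilon\|f\| .
\]
Let $\epsilon\to0$.
\end{proof}

\begin{remark}
Collective compactness, which is \cite[Theorem 3]{D2}, comes out as a by-product. Let $\mathbb B$ be the unit ball of $B(\X)$. The argument for item 1, with $\Phi=T$, places $\hat T_{n,\mu}\mathbb B$ for all large $n$ within $9\epsilon$ of the sum of $T_\mu\mathbb B$ and a fixed bounded subset of $F+T_\mu F$. Since $T_\mu$ is compact and each $\hat T_{n,\mu}$ has finite rank, almost surely $\bigcup_{n\ge N}\hat T_{n,\mu}\mathbb B$ is totally bounded for some $N$.
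\end{remark}

\section{Rates of convergence}\label{sec:rates}

For the rate we use Proposition \ref{prop:main} with a single value of $\epsilon$, in order to bound the resolvent of $S_n$. Only the residual $(S_n-\lambda)u$ needs a sharp estimate, and by Lemma \ref{lem:lip} this involves four fixed functions.

\begin{lemma}\label{lem:net}
Let $g\in B(\X)$ be real with $\|g\|\le1$, and let $t,\delta>0$ satisfy $\omega(\delta)\le t$. Then $\|(P_{n,\mu}-P_\mu)g\|\le4t$ with probability at least $1-3L_\delta e^{-nt^2/(2M^2)}$.
\end{lemma}

\begin{proof}
Cover $\X$ by $L_\delta$ balls $B_\delta(x_i)$. By \eqref{eq:hoeff}, with the stated probability $\mu_n-\mu$ is at most $t$ on each of the $3L_\delta$ functions $\pm k(x_i,\cdot)g$ and $k_\delta(x_i;\cdot)$. In that case, for $x\in B_\delta(x_i)$,
\[
|(P_{n,\mu}-P_\mu)g(x)|\le t+(\mu_n+\mu)(k_\delta(x_i;\cdot))\le2t+2\omega(\delta)\le4t .\qedhere
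\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Put $\delta_n=\delta_0n^{-1/(2m')}$. By \eqref{eq:poly}, if $\delta_0$ is small and $q>0$ is large, then $\omega(\delta_n)\le n^{-1/2}$ and $12L_{\delta_n}\le n^q$ for all $n\ge2$. Apply Lemma \ref{lem:net} with $\delta=\delta_n$ and
\[
t=M\sqrt{2(s+q)\ln n/n}\ge n^{-1/2}
\]
to the functions $1$, $u$, $a/(2d_\mu)$ and $au/(2d_\mu)$. All four estimates hold with probability at least $1-n^{-s}$.

Fix $r$ and $K$ as in Lemma \ref{lem:pert}, and take $G_n$ from Proposition \ref{prop:main} with $\epsilon=1/(2K)$. Suppose that $G_n$ and the four estimates hold. Lemma \ref{lem:lip} gives $\|(S_n-\lambda)u\|\le4\Lambda t$. Lemma \ref{lem:pert}, applied to $W_nS_nW_n^{-1}$, shows that $\PR_n$ is given by the integral over $|z-\lambda|=r$, and that $\|(z-S_n)^{-1}\|\le18K$ on this circle. Integrating
\[
(z-S_n)^{-1}u-\frac u{z-\lambda}=\frac{(z-S_n)^{-1}(S_n-\lambda)u}{z-\lambda}
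\]
yields $\|\PR_nu-u\|\le72K\Lambda t$. Since $s+q\le(1+q)s$, this proves \eqref{eq:rate}.

It remains to make the exponential term explicit when $S=U'_\mu$. If $Ce^{-cn}\le\frac12n^{-s}$, the result just proved, used with $s+1$, gives \eqref{eq:rate} with constant $\sqrt2C$ and probability at least $1-n^{-s}$. Otherwise $cn<s\ln n+\ln(2C)$. As $s\ln n\ge\ln2$, the quantity $s\ln n/n$ is then bounded below by a positive constant. Lemma \ref{lem:net} with $g=1$ and $t=a/8$ shows that $d_{n,\mu}\ge a/2$ with probability at least $1-3L_{\delta_a}e^{-na^2/(128M^2)}$. So it suffices to bound $\|\PR_n\|$ by a constant whenever $d_{n,\mu}\ge a/2$. Here $\PR_n$ is defined because $\hat T_{n,\mu}$ has finite rank.

Write $\hat T_{n,\mu}=J\rho$, where $\rho:B(\X)\to L^2(\mu_n)$ is restriction and
\[
Jv(x)=\int\frac{k(x,y)}2\Bigl(\frac1{d_{n,\mu}(x)}+\frac1{d_{n,\mu}(y)}\Bigr)v(y)\,d\mu_n(y).
\]
Then $\|\rho\|\le1$ and $\|J\|\le2M/a$. The operator $\rho J$ is self-adjoint, with eigenvalues $\theta$ and orthogonal eigenprojections $\Pi_\theta$. If $1\notin\overline V$, taking residues in $(z-J\rho)^{-1}=z^{-1}\bigl(I+J(z-\rho J)^{-1}\rho\bigr)$ gives
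\[
\PR_n=J\Bigl(\sum_{\theta:\,1-\theta\in V}\theta^{-1}\Pi_\theta\Bigr)\rho,\qquad\text{so}\qquad\|\PR_n\|\le\frac{2M}{a\operatorname{dist}(1,V)} .
\]
If $1\in\overline V$, the compact operator $T_\mu$ is invertible, so $\X$ is finite and we are in the degenerate case. For fixed $s$, only finitely many $n$ satisfy $cn<s\ln n+\ln(2C)$, and each admits finitely many samples. Thus $\|\PR_n\|$ is again bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\kappa>0$ such that $2^{-\kappa\alpha}\le16\tilde C\alpha^{-1-2m/m'}$ for all $\alpha\ge1$. Apply the last assertion of Theorem \ref{thm:3} with $s=(\kappa+3)\alpha$, and take $4\overline C=C\sqrt{\kappa+3}$. We have $\omega(\delta_a)\le a/16$, $L_{\delta_a}\le C_a$ and $C_e\le a^2/(128M^2)$. The failure probabilities for $n\ge N$ therefore add up to at most
\[
\sum_{n\ge N}\bigl(n^{-s}+3C_ae^{-nC_e}\bigr)\le2^{-\kappa\alpha}N^{-\alpha}\sum_{n\ge2}n^{-2}+3\frac{C_a}{C_e}e^{-(N-1)C_e}.
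\]
Since $\sum_{n\ge2}n^{-2}<1$, this gives \eqref{eq:prob}.
\end{proof}

\end{document}
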